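# Identical Scores Are Not Enough: The Exact Worst Case of Fair-Greedy Selection in Large Finite Pools

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fair-Greedy policy of Puranik, Madhow and Pedarsani steers an applicant pool to a target composition when both groups share a score distribution and the pool is treated as infinite. We determine how much of this guarantee holds uniformly over common score distributions on $[0,1]$ when the pool size $N$ is large but finite. There is an explicit critical fairness weight. Below it, pass/fail scores with a pass rate within $O(N^{-1/2})$ of the admission rate drive the under-represented group's long-run share to zero as $N\to\infty$. Above it, we find the exact worst-case share, which is below the target unless the target is parity. For parity, the critical weight lies between $1/\sqrt{2\pi e}$ and $1/2$, and both constants are sharp. For a fixed distribution and admission rate the error does vanish as $N$ grows, but away from parity it can do so almost as slowly as $1/\log N$. Running the policy on realized scores, in place of expected scores, restores a uniform guarantee.

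## 1. Introduction

This paper asks how far the guarantee of long-term fairness through positive reinforcement can be extended. Decisions that look fair in one round can harm a group later (Liu et al., 2018) or erode its participation (Zhang et al., 2019). Puranik et al. (2022) put such feedback to constructive use. In their model, a group's share of applicants grows when it is exceeded by the group's share of admissions. Their Fair-Greedy (FG) policy maximizes the expected admitted score minus $\lambda$ times the squared deviation from a target share. For identical score distributions, they conclude that every $\lambda>0$ brings the pool to the target.

That analysis and its multi-institution extension (Puranik et al., 2024) replace order statistics by their infinite-pool limits. The closest negative results change the feedback. Puranik et al. (2024) obtain loss of representation when only the top admitted applicants act as role models. In a different model with identical finite groups, Pokharel et al. (2025) find disparities that persist once the leading group is given an advantage. We keep the original feedback and ask what happens when the pool is finite.

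An example shows the difficulty. Suppose applicants are either qualified or unqualified, and there are usually slightly more qualified applicants than seats. Under proportional quotas, the larger group is more likely to have a qualified applicant for its last seat, because its numbers fluctuate less in relative terms. If the surplus is of order $\sqrt N$, this advantage does not shrink as $N$ grows. It competes with the fairness penalty, and reinforcement accumulates the outcome.

The static mechanism is the square-root economy of scale from inventory theory (Eppen, 1979). With pass/fail scores, the greedy reward is also an instance of the utilization objective whose tension with fairness was studied by Elzayn et al. (2019) and Donahue & Kleinberg (2020). To our knowledge, its long-run effect under reinforcement has not been determined.

**Contributions** For two groups with a common score distribution on $[0,1]$ and decaying step sizes, we find the exact worst-case limit of FG as $N\to\infty$, at every fairness weight except the critical one (Theorem 2.1). For a fixed distribution and a target other than parity, a summability test describes how slowly the error can decay (Theorem 2.3). The worst case is unchanged for the discounted optimal policy when the step sizes are small (Theorem 2.4). Finally, choosing quotas after seeing the scores gives error $O(\sqrt{\log N/N})$ with high probability, uniformly over distributions (Theorem 2.5).

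## 2. MDP formulation and limits of the Fair-Greedy policy

We use the model of Puranik et al. (2022). Each round has $N$ applicants and $A=\lfloor\bar aN\rfloor$ seats, where $\bar a\in(0,1)$. In round $t$, group $u$ has $n_t$ applicants and receives $k_t$ seats. The remaining applicants and seats belong to group $v$. Feasibility means $0\le k_t\le n_t$ and $0\le A-k_t\le N-n_t$. Put $s_t=n_t/N$ and $a_t=k_t/A$.

**Score distributions** All scores are independent draws from one distribution $\mathcal P$ on $[0,1]$. Scores in an interval of length $w$ are covered by replacing $\lambda$ with $\lambda/w$. Let $\mu(i,n)$ be the expected $i$th largest of $n$ scores.

**Fairness-aware utility** Given a target $\bar s$ and a weight $\lambda>0$, FG chooses any feasible $k$ maximizing $R(n_t,k)$, where

$$R(n,k)=\frac1A\Big[\sum_{i\le k}\mu(i,n)+\sum_{i\le A-k}\mu(i,N-n)\Big]-\lambda\Big(\frac kA-\bar s\Big)^2. \tag{1}$$

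**Applicant pool evolution** The count $n_t$ is Poisson with mean $\theta_tN$, which we cap at $N$. The proofs also apply to binomial counts. The update is

$$\theta_{t+1}=[\theta_t+\eta_t(a_t-s_t)]_{[0,1]},\qquad \eta_t\in(0,1],\quad \sum_t\eta_t=\infty,\quad\sum_t\eta_t^2<\infty,$$

where the brackets denote projection. Group $u$ starts under-represented: $0<\theta_0<\bar s<1$.

Let $\Omega$ be the random set of accumulation points of $(\theta_t)$, and put

$$e_N=\limsup_{t\to\infty}|\theta_t-\bar s|,\qquad r_N=4\sqrt{\log N/N}.$$

We say that the pool *ends at* $x$ if, for every $\delta>0$, we have $\Omega\subset[x-\delta,x+\delta]$ with probability $1-O(1/N)$. Constants may depend on $\bar a,\bar s,\lambda,\theta_0,(\eta_t)$ and on tolerances such as $\delta$. They never depend on $N$ or $\mathcal P$.

**The worst case** Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Define

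$$g_z(x)=\Phi(z\sqrt x)-\Phi(z\sqrt{1-x}),\qquad D(x)=\sup_{z\in\mathbb R}|g_z(x)|.$$

Then $D(0)=D(1)=1/2$ and $D(1/2)=0$. For other $x$, differentiation shows that the supremum is attained at $z=\pm\zeta(x)$, where

$$\zeta(x)=\sqrt{\frac{\log((1-x)/x)}{1-2x}}.$$

Let $\sigma=\sqrt{\bar a(1-\bar a)}$, and let $\mathcal B_z$ be the Bernoulli distribution with mean $\bar a+z\sigma/\sqrt N$. The critical weight is

$$\lambda_c=\min_{0\le x\le\theta_0}\frac{D(x)}{2(\bar s-x)}.$$

**Theorem 2.1.** *The following hold under FG.*

*(a) If $\lambda<\lambda_c$, there is a $z$ such that the pool ends at $0$ under $\mathcal B_z$.*

*(b) If $\lambda>\lambda_c$, let $\ell$ be the largest root of*

$$2\lambda(\bar s-\ell)=D(\ell).$$

*For every $\delta>0$ and uniformly in $\mathcal P$, we have $\min\Omega\ge\ell-\delta$ with probability $1-O(1/N)$. There is a $z$ such that the pool ends at $\ell$ under $\mathcal B_z$. Moreover $\ell\le\bar s$, with equality exactly when $\bar s=1/2$.*

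Thus no finite weight gives uniform convergence to a target other than parity. For parity, a large enough weight does.

**Corollary 2.2.** *Let $\bar s=1/2$. Then $\lambda_c=D(\theta_0)/(1-2\theta_0)$ lies strictly between $1/\sqrt{2\pi e}$ and $1/2$. It tends to these values as $\theta_0\to1/2$ and $\theta_0\to0$, respectively. Under FG:*

*(a) If $\lambda>\lambda_c$, in particular if $\lambda\ge1/2$, then $e_N=O(r_N)$ with probability $1-O(1/N)$, uniformly in $\mathcal P$.*

*(b) If $\lambda\le1/\sqrt{2\pi e}$, the pool ends at $0$ under $\mathcal B_{\sqrt2}$ for every $\theta_0<1/2$.*

In (b), a policy that aims at parity all but eliminates an equally qualified group that begins with 49.9% of the applicants.

**Fixed distributions** The distributions $\mathcal B_z$ depend on $N$, so they do not contradict convergence for a fixed instance. Fixed instances do converge, but possibly very slowly.

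**Theorem 2.3.** *The following hold under FG, with $\bar a$ fixed.*

*(a) For every fixed $\mathcal P$, $\mathbb Ee_N\to0$. Moreover $\sum_N\mathbb Ee_N/N\le C$, with $C$ independent of $\mathcal P$.*

*(b) Let $\bar s\ne1/2$, and let $\delta_N>0$ be nonincreasing with $\sum_N\delta_N/N<\infty$. There is a single $\mathcal P$ for which $e_N\ge\delta_N$ almost surely, for all large $N$.*

Away from parity, the expected error can therefore stay above $(\log N)^{-1.01}$ for all large $N$, but not above $1/\log N$.

**Optimal policy** Consider a policy that knows $\theta_t$ and $n_t$ and maximizes $\mathbb E\sum_t\gamma^tR(n_t,k_t)$.

**Theorem 2.4.** *For every $\gamma\in(0,1)$ there is an $\eta_*>0$, depending only on $\gamma,\bar a,\bar s,\lambda,\theta_0$, such that Theorem 2.1 also holds for the optimal policy whenever $\sup_t\eta_t\le\eta_*$.*

**A repair** Let *realized FG* be the policy that maximizes (1) with the observed order statistics in place of their expectations.

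**Theorem 2.5.** *For every $\lambda>0$, realized FG satisfies $e_N=O(r_N)$ with probability $1-O(1/N)$, uniformly in $\mathcal P$.*

All proofs are in Appendix A.

## 3. Numerical evaluation

The values below come from the formulas of Section 2. They are not simulations.

**Parity** For $\bar s=1/2$, the critical weights are as follows.

| $\theta_0$ | $\to0$ | 0.1 | 0.25 | 0.4 | $\to1/2$ |
|---|---|---|---|---|---|
| $\lambda_c$ | 0.500 | 0.303 | 0.259 | 0.244 | 0.242 |

**The original synthetic setting** Puranik et al. (2022) use $\bar a=0.3$, $\bar s=0.4$, $\theta_0=0.1$ and $\lambda=2$, with Gaussian scores of variance one. Take instead two score values at distance $1/\sqrt{0.21}$, placed to match the same mean and variance as $N\to\infty$. The worst-case limit is then about $0.363$ instead of $0.4$. For $\lambda$ below about $0.88$, it is $0$.

**Fixed scores with a chosen intake** Our estimates are uniform for $\bar a$ in compact subsets of $(0,1)$. One may therefore fix the pass rate $p$ and let the admission rate solve $p=\bar a+z\sigma/\sqrt N$. Corollary 2.2(b) then describes an institution that sizes its intake so that there are enough qualified applicants in about $\Phi(\sqrt2)\approx92\%$ of rounds.

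## 4. Conclusion

When quotas are based on expected order statistics, group size alone can act as a difference in merit. The function $D$ measures the largest such difference, and it determines both the weight needed to prevent collapse and the shortfall that remains. Selecting on realized scores removes the effect. We leave open the critical case $\lambda=\lambda_c$ and the optimal policy with large step sizes.

## A. Proofs

Throughout, $N$ exceeds a threshold independent of $\mathcal P$. We write $r=r_N$ and let $\mathcal F_t$ be the history before round $t$. The number $\varepsilon>0$ is always small enough that $\theta_0,\bar s\in[3\varepsilon,1-3\varepsilon]$.

### A.1. The value of one seat

For $X\sim\mathcal P$, put $p(y)=\Pr(X>y)$ and $z_N(y)=\sqrt N(p(y)-\bar a)/\sigma$. Define

$$H(x)=2\lambda(\bar s-x)+\int_0^1g_{z_N(y)}(x)\,dy,\qquad W(x)=2\lambda(\bar s-x)-D(x).$$

Then $H\ge W$ for every $\mathcal P$. Under $\mathcal B_z$, the function $H$ equals $H_z(x)=2\lambda(\bar s-x)+g_z(x)$, which does not depend on $N$. Since $|v|\phi(v)\le\phi(1)$,

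$$|g_z'(x)|\le\frac{\phi(1)}{2x(1-x)}. \tag{2}$$

Hence $H$ has a Lipschitz constant $L$ on $[\varepsilon/2,1-\varepsilon/2]$ that is independent of $N$ and $\mathcal P$.

**Lemma A.1.** *For $z>0$, the function $g_z$ is nonpositive and strictly concave on $[0,1/2]$, and so is $g_{-z}$ on $[1/2,1]$. The function $D$ is continuous and convex on $[0,1]$.*

*Proof.* We have $g_z'(x)=f(x)+f(1-x)$, where $f$ is a positive multiple of $x^{-1/2}e^{-z^2x/2}$ and is strictly convex. So $g_z''(x)=f'(x)-f'(1-x)<0$ on $(0,1/2)$. The sign of $g_z$ is clear, and $g_{-z}(x)=g_z(1-x)=-g_z(x)$ gives the claim on $[1/2,1]$.

Thus $|g_z|$ is convex on each half of $[0,1]$ and minimal at $1/2$, so it is convex. As a supremum of continuous convex functions, $D$ is convex and lower semicontinuous. A finite function on $[0,1]$ with these two properties is continuous. □

The scaled gain from moving one seat to group $u$ is

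$$\Delta(k,n)=A[R(n,k+1)-R(n,k)]=\mu(k+1,n)-\mu(A-k,N-n)-2\lambda\Big(\frac{k+1/2}A-\bar s\Big).$$

We estimate it by the classical normal approximation for order statistics (see Reiss, 1989), deriving the form that we need.

**Lemma A.2.** *If $x\in[\varepsilon/2,1-\varepsilon/2]$, $|n-xN|\le1$ and $|k-xA|\le1$, then $|\Delta(k,n)-H(x)|\le C_0/\sqrt N$.*

*Proof.* The $j$th largest of $m$ scores exceeds $y$ exactly when at least $j$ scores do. Therefore

$$\mu(j,m)=\int_0^1\Pr(\mathrm{Bin}(m,p(y))\ge j)\,dy. \tag{3}$$

Let $w\in\{x,1-x\}$, $m=wN+O(1)$ and $j=\bar am+O(1)$. It suffices to show that, uniformly in $p\in[0,1]$,

$$\Pr(\mathrm{Bin}(m,p)\ge j)=\Phi(v)+O(N^{-1/2}),\qquad v=\sqrt{wN}(p-\bar a)/\sigma.$$

If $p\notin[\bar a/2,(1+\bar a)/2]$, Chebyshev's inequality puts both the probability and $\Phi(v)$ within $O(1/N)$ of $\mathbf 1\{p>\bar a\}$.

Otherwise, the Berry–Esseen theorem gives the probability as $\Phi(qv)+O(N^{-1/2})$, where $q=\sigma\sqrt{m/(wNp(1-p))}$. Here $q$ is bounded away from zero, and $|q-1|\le C(1+|v|)/\sqrt N$. So

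$$|\Phi(qv)-\Phi(v)|\le|q-1|\,|v|\,\phi(\min(1,q)v)=O(N^{-1/2}).\qquad\square$$

To cover FG and the optimal policy together, call a policy *$\beta$-greedy* if $k_t$ maximizes $R(n_t,k)+\psi_t(k)$ for some possibly random $\psi_t$ with $A|\psi_t(k+1)-\psi_t(k)|\le\beta\eta_t$. FG is $0$-greedy.

**Lemma A.3.** *Consider a $\beta$-greedy policy, and let $x\in[\varepsilon/2,1-\varepsilon/2]$ satisfy $|H(x)|>C_0/\sqrt N+\beta\eta_t$. If $H(x)>0$ and $s_t\ge x$, then $a_t\ge x+1/N$. If $H(x)<0$ and $s_t\le x$, then $a_t\le x-1/N$.*

*Proof.* In the first case put $n^*=\lceil xN\rceil\le n_t$ and $k^*=\lceil xA\rceil$. If $k\le k^*$ is feasible, so is $k+1$, because $k^*+1\le\min(n^*,A)$. Since $\mu(j,m)$ is nonincreasing in $j$ and nondecreasing in $m$,

$$\Delta(k,n_t)\ge\Delta(k^*,n^*)>\beta\eta_t.$$

No such $k$ is a maximizer, so $k_t\ge k^*+1$. Exchanging the groups gives the second case. □

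### A.2. From one seat to the long run

Call $J=[b,c]\subset(0,1)$ *rising from time $\tau$* if there are $\mathcal F_{t+1}$-measurable variables $Y_t$ and a number $m_N>0$ such that, whenever $t\ge\tau$ and $\theta_t\in J$,

$$a_t-s_t\ge Y_t,\qquad\mathbb E[Y_t\mid\mathcal F_t]\ge m_N,\qquad\mathbb E[Y_t^2\mid\mathcal F_t]\le C/N.$$

*Falling* intervals are defined in the same way with $s_t-a_t$. The next lemma is a quantitative form of a standard stochastic approximation argument (Pemantle, 2007, Lemma 2.6). Its mirror image holds for falling intervals.

**Lemma A.4.** *Let $[b,c]$ be rising from time $\tau$.*

*(i) Almost surely, $\Omega\cap(b,c)=\emptyset$.*

*(ii) If $\eta_t\le(c-b)/2$ for $t\ge\tau$, then $\Pr(\theta_\tau\ge c,\ \inf_{t\ge\tau}\theta_t<b)\le C/(N(c-b)^2)$.*

*Proof.* The martingale

$$M_t=\sum_{\tau\le i<t}\eta_i\big(Y_i-\mathbb E[Y_i\mid\mathcal F_i]\big)\mathbf 1\{\theta_i\in J\}$$

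satisfies $\sup_t\mathbb EM_t^2=O(1/N)$. Put $Z_i=\sup_{j,j'\ge i}|M_j-M_{j'}|$. Martingale convergence gives $Z_i\to0$ almost surely, and Doob's inequality gives $\mathbb EZ_\tau^2=O(1/N)$.

Suppose $i\ge\tau$, $\theta_i,\dots,\theta_{j-1}\in J$ and $\theta_j<1$. The projection lowers none of these steps, so

$$\theta_j\ge\theta_i+m_N\sum_{i\le l<j}\eta_l-Z_i. \tag{4}$$

Consider a downcrossing of $[b',c']\subset J$, and let $i$ be its last time with $\theta_i\ge c'$. Applying (4) from time $i+1$ gives $\eta_i+Z_i>c'-b'$. Chebyshev's inequality now proves (ii).

The same bound shows that, almost surely, every subinterval of $J$ is downcrossed only finitely often. By (4), the path cannot stay in $J$ forever. An accumulation point $x\in(b,c)$ would thus force infinitely many trips from near $x$ to outside $J$ and back. Each trip downcrosses $[b,(b+x)/2]$ or $[(x+c)/2,c]$, which is a contradiction. □

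**Proposition A.5.** *The following hold for every $\mathcal P$ and every $\beta$-greedy policy.*

*(a) Almost surely, $|H(x)|\le C_1r$ for all $x\in\Omega\cap[\varepsilon,1-\varepsilon]$.*

*(b) Fix $\kappa,\delta>0$, and suppose $\beta\eta_t\le\kappa/4$ for all $t$. If $c\in[\varepsilon,\theta_0]$ and $H(c)\ge\kappa$, then $\inf_t\theta_t\ge c-\delta$ with probability $1-O(1/N)$. If $c\in[\theta_0,1-\varepsilon]$ and $H(c)\le-\kappa$, then $\sup_t\theta_t\le c+\delta$ with probability $1-O(1/N)$.*

*Proof.* Let $E_t=\{|s_t-\theta_t|\le r\}$. The Chernoff bound gives $\Pr(E_t^c\mid\mathcal F_t)\le2e^{-Nr^2/4}\le N^{-3}$.

Suppose that $H>C_0/\sqrt N+\beta\eta_t$ for all $t\ge\tau$ on the $r$-neighborhood of an interval $J$, and that this neighborhood lies in $[\varepsilon/2,1-\varepsilon/2]$. If $\theta_t\in J$ and $E_t$ occurs, Lemma A.3 with $x=s_t$ gives $a_t-s_t\ge1/N$. So $J$ is rising from time $\tau$, with

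$$Y_t=N^{-1}\mathbf 1_{E_t}-\mathbf 1_{E_t^c}.$$

(a) Take $C_1=2L+C_0+1$. If $H(x)>C_1r$, then $[x-r,x+r]$ is rising from any time after which $\beta\eta_t\le r$. The interiors of countably many such intervals cover all such $x$, so Lemma A.4(i) applies. Negative values of $H$ are symmetric.

(b) We prove the first claim, the second being symmetric. Decrease $\delta$ so that $\delta\le\min(\varepsilon/4,\kappa/(4L))$. Then $H\ge\kappa/2$ on $[c-2\delta,c]$, so $[c-\delta,c-\delta/2]$ is rising from time $0$. Choose $\tau$, independent of $N$, with $\eta_t\le\delta/4$ for $t\ge\tau$.

It remains to control the first $\tau$ steps. If $\theta_t\ge c-\delta$ and $E_t$ occurs, Lemma A.3 with $x=\min(s_t,c)$ gives $a_t\ge\min(\theta_t,c)-r$. Hence

$$\theta_t+\eta_t(a_t-s_t)\ge(1-\eta_t)\theta_t+\eta_ta_t-r\ge\min(\theta_t,c)-2r. \tag{5}$$

With probability at least $1-\tau N^{-3}$, we therefore have $\theta_t\ge c-2\tau r\ge c-\delta/2$ for all $t\le\tau$. Lemma A.4(ii) completes the proof. □

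### A.3. Proof of Theorem 2.1

(a) If $\lambda<\lambda_c$, then $\theta_0<1/2$ and $W<0$ on $[0,\theta_0]$. Let $x^*$ maximize $W$ on this interval. Treating $|z|\le1$ and $|z|\ge1$ separately gives

$$D(x)\le\max\{\Phi(1)-1/2,\ 1-\Phi(\sqrt x)\}\qquad(x\le1/2).$$

So $D(0)-D(x)$ is at least of order $\sqrt x$ near zero, and $x^*>0$.

Take $z=\zeta(x^*)$. Then $H_z\ge W$, with equality at $x^*$. The formula for $\zeta$ shows that $W$ is differentiable there, so the two derivatives agree. By concavity of $H_z$ on $[0,1/2]$,

$$H_z(x)\le W(x^*)+W'(x^*)(x-x^*)\le W(x^*)<0\qquad(0\le x\le\theta_0).$$

Hence $H_z\le-\kappa$ on $[0,\theta_0+\delta_0]$ for some $\kappa,\delta_0>0$. Proposition A.5(b) keeps the path in this interval with probability $1-O(1/N)$. For any fixed small $\varepsilon$ and large $N$, Proposition A.5(a) excludes accumulation points in $[\varepsilon,\theta_0+\delta_0]$. So the pool ends at $0$.

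(b) If $\lambda>\lambda_c$, there are $0<b<c\le\theta_0$ with $W>0$ on $[b,c]$. The function $W$ is concave and $W(\bar s)=-D(\bar s)\le0$. So $W$ has exactly one zero $\ell$ to the right of $c$, and $W>0$ on $[b,\ell)$. Also $\ell\le\bar s$, with equality exactly when $D(\bar s)=0$, that is, when $\bar s=1/2$.

Since $H\ge W$, Proposition A.5(b) gives $\inf_t\theta_t\ge b$ with probability $1-O(1/N)$. Proposition A.5(a) excludes accumulation points in $[b,\ell-\delta]$. Both statements are uniform in $\mathcal P$, which proves the lower bound on $\Omega$.

For attainment, we choose $z$ in three cases.

- If $\bar s=1/2$, take $z=0$. Then $H_z<0$ on $(\ell,1]$.
- If $\bar s<1/2$, take $z=\zeta(\ell)$. The function $H_z$ is concave on $[0,1/2]$, positive just to the left of $\ell$, and zero at $\ell$. So it is negative on $(\ell,1/2]$.
- If $\bar s>1/2$, then $W(1/2)>0$, so $\ell>1/2$. Take $z=-\zeta(\ell)$. The same argument on $[1/2,1]$ makes $H_z$ negative on $(\ell,1]$.

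In each case there are $c',b'$ with $\max(\theta_0,\ell)<c'<b'<1$ and $H_z<0$ on $(\ell,b']$. Proposition A.5(b) at $c'$ gives $\sup_t\theta_t\le b'$ with probability $1-O(1/N)$. Proposition A.5(a) excludes accumulation points in $[\ell+\delta,b']$. So the pool ends at $\ell$. □

### A.4. Proof of Corollary 2.2

Since $D$ is convex and $D(1/2)=0$, the ratio $D(x)/(1-2x)$ is nonincreasing on $[0,1/2)$. This gives the formula for $\lambda_c$, and its limit $1/2$ as $\theta_0\to0$. With $z=\zeta(\theta_0)$, convexity of $|g_z|$ gives $\lambda_c\le|g_z(0)|<1/2$.

Next, $g_{\sqrt2}'(1/2)=2\phi(1)$, and $\phi(1)=1/\sqrt{2\pi e}$. Strict concavity gives

$$g_{\sqrt2}(x)<-\phi(1)(1-2x)\qquad(0\le x<1/2). \tag{6}$$

So $\lambda_c>\phi(1)$. By (2), $\lambda_c\le\phi(1)/(4\theta_0(1-\theta_0))$, which gives the limit as $\theta_0\to1/2$.

(a) Here $W(\theta_0)>0$, so we can choose $b\in(0,\theta_0)$ with $W(b)>0$. For every $\mathcal P$,

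$$W(x)\le H(x)\le-W(1-x).$$

Proposition A.5(b), applied at $\theta_0$ and $1-\theta_0$, confines the path to $[b,1-b]$ with probability $1-O(1/N)$. On this interval, concavity of $W$ gives $|H(x)|\ge W(b)|x-1/2|/(1/2-b)$. Now apply Proposition A.5(a).

(b) By (6), $H_{\sqrt2}<0$ on $[0,1/2)$. Conclude as in Theorem 2.1(a). □

### A.5. Proof of Theorem 2.3

(a) For $x\in[\varepsilon,1-\varepsilon]$, the mean value theorem gives $|g_z(x)|\le h(z):=|z|\phi(z\sqrt\varepsilon)$. Put $w_N=\int_0^1h(z_N(y))\,dy$.

If $w_N\le\lambda\varepsilon$, then $H(2\varepsilon)\ge\lambda\varepsilon$ and $H(1-2\varepsilon)\le-\lambda\varepsilon$. By Proposition A.5, with probability $1-O(1/N)$ the path stays in $[\varepsilon,1-\varepsilon]$ and $2\lambda e_N\le w_N+C_1r_N$. Thus

$$\mathbb Ee_N\le C(w_N+r_N).$$

This also holds when $w_N>\lambda\varepsilon$, because $e_N\le1$.

For every real $v$, we have $h(v\sqrt N)\to0$ and

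$$\sum_{N\ge1}\frac{h(v\sqrt N)}N\le\int_0^\infty|v|\,\xi^{-1/2}\phi(v\sqrt{\varepsilon\xi})\,d\xi\le\varepsilon^{-1/2}.$$

Take $v=(p(y)-\bar a)/\sigma$ and integrate over $y$. Bounded convergence gives $w_N\to0$, and Tonelli's theorem gives $\sum_Nw_N/N\le\varepsilon^{-1/2}$. Since $\sum_Nr_N/N<\infty$, part (a) follows.

(b) Let $c_0=\min_{1\le z\le2}|g_z(\bar s)|$, which is positive because $\bar s\ne1/2$. Put

$$d_j=(L\delta_{4^j}+C_1r_{4^j})/c_0.$$

These numbers are summable by Cauchy condensation. Choose $j_0\ge1$ with $\sum_{j\ge j_0}d_j\le1$ and $\bar a+\sigma2^{-j_0}\le1$. Starting at $0$, lay out consecutive left-closed, right-open intervals $I_j$ of length $d_j$, for $j\ge j_0$. Set $p(y)=\bar a+\sigma2^{-j}$ on $I_j$, and $p(y)=\bar a$ on the rest of $[0,1)$. This function is nonincreasing and right-continuous, so it defines a distribution $\mathcal P$ on $[0,1]$.

Since $z_N\ge0$ on $[0,1)$, the integrand in $H(\bar s)$ does not change sign. If $4^j\le N<4^{j+1}$, then $z_N\in[1,2]$ on $I_j$. Hence

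$$|H(\bar s)|\ge c_0d_j\ge L\delta_N+C_1r_N.$$

For large $N$ we have $\delta_N\le\varepsilon$, so $|H(x)|>C_1r_N$ whenever $|x-\bar s|<\delta_N$. By Proposition A.5(a), almost surely no such $x$ lies in $\Omega$. □

### A.6. Proof of Theorem 2.4

The value functions satisfy $V_t(\theta)=\mathbb E_\theta U_t(\theta,n)$, where

$$U_t(\theta,n)=\max_k\Big\{R(n,k)+\gamma V_{t+1}\big([\theta+\eta_t(k/A-n/N)]_{[0,1]}\big)\Big\}.$$

Assume $\eta_t\le\bar a(1-\gamma)/4$ for all $t$, and put $\beta=4(1+2\lambda)/(\bar a(1-\gamma))$. We show that if $V_{t+1}$ is $\beta$-Lipschitz, then so is $V_t$.

First, $U_t$ is $\gamma\beta$-Lipschitz in $\theta$. Next, move one applicant from one group to the other. Keep the quota if it remains feasible, and otherwise move one seat in the same direction. The expected admitted score sum of the growing group does not decrease, and that of the shrinking group falls by at most $1$. The penalty changes by at most $2\lambda/A$, and the next state by at most $\eta_t/A$. Therefore

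$$|U_t(\theta,n+1)-U_t(\theta,n)|\le(1+2\lambda+\beta\eta_t)/A.$$

Counts drawn at $\theta$ and $\theta'$ can be coupled with $\mathbb E|n-n'|\le N|\theta-\theta'|$, and $N/A\le2/\bar a$. So $V_t$ has Lipschitz constant at most

$$\gamma\beta+\frac2{\bar a}(1+2\lambda+\beta\eta_t)\le\beta.$$

Backward induction gives this bound for every finite horizon. The finite-horizon values converge uniformly, so it also holds for the infinite horizon.

The optimal policy is therefore $\beta$-greedy. The proof of Theorem 2.1 uses the policy only through Proposition A.5. It invokes part (b) with at most two values of $\kappa$, which depend only on $\bar s,\lambda,\theta_0$. It suffices to choose $\eta_*\le\bar a(1-\gamma)/4$ with $\beta\eta_*\le\kappa/4$ for these values. □

### A.7. Proof of Theorem 2.5

Rank the applicants by score, breaking ties uniformly at random. Given $\mathcal F_t$ and $n_t$, the group labels in rank order are uniformly arranged and independent of the ordered scores. Let $a_t^0$ be the share of group $u$ among the top $A$. Then $a_t^0-s_t$ has conditional mean zero and variance $O(1/N)$. By Hoeffding's inequality for sampling without replacement, there is a $\rho=C_2r$ with $C_2\ge1$ such that

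$$E_t'=E_t\cap\{|a_t^0-\theta_t|\le\rho\}$$

fails with conditional probability at most $2N^{-3}$.

The realized score sum is concave in $k$ and maximal at $Aa_t^0$. The penalty strictly decreases up to $\lfloor\bar sA\rfloor$. Hence

$$a_t\ge\min(a_t^0,\ \bar s-1/A). \tag{7}$$

Suppose $\theta_t\in J=[\varepsilon/2,\bar s-2\rho]$. On $E_t'$ we have $a_t^0\le\bar s-\rho$, so $a_t\ge a_t^0$. Let $B_t$ be the event that ranks $A$ and $A+1$ belong to groups $v$ and $u$ respectively, and that their scores differ by less than $\lambda\rho$. On $B_t\cap E_t'$, exchanging these two applicants lowers the penalty by at least $\lambda\rho/A$ and lowers the mean score by less. So $a_t\ge a_t^0+1/N$ on this event.

By (3) and Stirling's formula, the expected score gap between ranks $A$ and $A+1$ is at most

$$\max_p\Pr(\mathrm{Bin}(N,p)=A)=O(N^{-1/2}).$$

Since $\rho\sqrt N\to\infty$, Markov's inequality makes the gap smaller than $\lambda\rho$ with probability at least $1/2$. Independently, the two labels are as required with probability at least $s_t(1-s_t)$. So $\Pr(B_t\cap E_t'\mid\mathcal F_t)$ is bounded below by a positive constant. It follows that $J$ is rising from time $0$, with

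$$Y_t=(a_t^0-s_t)+N^{-1}\mathbf 1_{B_t\cap E_t'}-\mathbf 1_{(E_t')^c}.$$

Symmetrically, $[\bar s+2\rho,1-\varepsilon/2]$ is falling.

Choose $\tau$, independent of $N$, with $\eta_t\le\varepsilon/2$ for $t\ge\tau$. On $E_t'$, inequality (7) and the calculation in (5) give $\theta_{t+1}\ge\min(\theta_t,\bar s)-2\rho$. So $\theta_t\ge2\varepsilon$ for all $t\le\tau$ with probability $1-O(N^{-3})$. Lemma A.4(ii) for $[\varepsilon,2\varepsilon]$, together with the mirror argument, keeps the whole path in $[\varepsilon,1-\varepsilon]$ with probability $1-O(1/N)$. On this event, Lemma A.4(i) gives $e_N\le2\rho$ almost surely. □
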